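# Extending Stable Families of Proximal Mappings: the Optimal Constant in Dimensions Four and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of functions $f_u$ on $\mathbb R^n$ is *stable* if its proximal mappings depend on the parameter $u$ in a Lipschitz fashion, uniformly in the prox-center. We ask by what factor the Lipschitz constant must grow when a stable family of convex functions, given on a finite subset of a metric space of parameters, is extended to the whole space. For $n=1$ it need not grow. For $n\ge4$ we determine the worst-case factor exactly, for every metric space and every finite subset. It is attained by proximal averages whose weights do not depend on the functions. It does not improve if nonconvex extensions are allowed, or if stability is required only near one prox-center.

Consequently, for $n\ge 4$ and $d$ Euclidean parameters, the worst factor lies between $d^{1/4}/6$ and $5\sqrt d$, and with parameters in a Hilbert space a stable extension may fail to exist even locally. For $n=2,3$ we compute the factor for a regular simplex and its center, and show that no bound holds for all metric spaces. Its general value in these two dimensions is left open.

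*Keywords:* Proximal mapping, Moreau envelope, stability, proximal average, Lipschitz extension, Kirszbraun's theorem

*2020 Mathematics Subject Classification:* Primary 49J53, 54C20; Secondary 46B80, 90C31

## 1. Introduction

For a proper lsc function $f:\mathbb R^n\to\overline{\mathbb R}$ and a prox-parameter $r>0$, the *Moreau envelope* and the *proximal mapping* are

$$e_rf(x)=\inf_w\Big\{f(w)+\frac r2|w-x|^2\Big\},\qquad P_rf(x)=\operatorname*{argmin}_w\Big\{f(w)+\frac r2|w-x|^2\Big\}.$$

When the function depends on a parameter $u$, one wants the proximal point to respond to $u$ at a bounded rate. Hare and Poliquin [9, Thm. 4.6, Cor. 4.8] gave conditions on a parametrically prox-regular function which guarantee this locally. The subject was pursued in [7], [8], [15].

We isolate the property as follows. Throughout, $r$ is fixed, $(U,\varrho)$ is a metric space, and $\mathcal O\subseteq\mathbb R^n$ is nonempty, open and convex. A family $(f_u)$ of proper lsc functions, indexed by a subset of $U$, is *$L$-stable on $\mathcal O$* if each $P_rf_u$ is single-valued and continuous on $\mathcal O$, and

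$$|P_rf_u(x)-P_rf_v(x)|\le L\varrho(u,v)\quad\text{for all } x\in\mathcal O \text{ and all indices } u,v. \tag{1}$$

In this paper we suppose that a stable family is known only on a subset $A\subseteq U$. *Can functions be assigned to the remaining parameters without loss of stability, and if not, how much is lost?* For a finite set $A$, always assumed to have at least two points, let $K_n(U,A)$ be the infimum of the numbers $K$ with the following property: for every $L>0$, every family of convex functions indexed by $A$ and $L$-stable on $\mathbb R^n$ extends to a family of convex functions indexed by $U$ and $KL$-stable on $\mathbb R^n$.

If we wanted only mappings that satisfy (1), the answer would be classical [4, Ch. 1]. Extending coordinate by coordinate costs at most $\sqrt n$, and Kirszbraun's theorem costs nothing when $U$ is a Hilbert space. The difficulty is that the new mappings must be proximal.

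One way to keep them proximal is to average. Moreau [16] showed that the proximal mappings of convex functions form a convex set. The function belonging to a convex combination is the *proximal average* [3], which has nonconvex versions [7], [5]. For $g\in\mathbb R^A$ write

$$\|g\|=\max_{a\ne b}\frac{|g(a)-g(b)|}{\varrho(a,b)}.$$

A *system of weights with constant $K$* assigns to each $u\in U$ a probability vector $\mu_u\in\mathbb R^A$, equal to the unit mass $\delta_a$ when $u=a\in A$, such that

$$\langle\mu_u-\mu_v,g\rangle\le K\varrho(u,v)\|g\|\quad\text{for all } u,v\in U,\ g\in\mathbb R^A. \tag{2}$$

Let $\Lambda(U,A)$ be the least such $K$. These systems underlie the extension theorems of Johnson, Lindenstrauss and Schechtman [10] and of Lee and Naor [12], and are studied as random projections in [1]. The number $\Lambda(U,A)$ is the worst-case factor for extending Lipschitz maps with values in an arbitrary convex subset of an arbitrary Banach space. Indeed, averaging achieves it, and the map $a\mapsto\delta_a$ requires it.

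Averaging with fixed weights takes no account of the functions or of the dimension $n$, so one might expect to do much better. Our main result, Theorem 4.4, shows that in the worst case one cannot:

$$K_n(U,A)=\Lambda(U,A)\quad\text{for every } n\ge4,\text{ every } U\text{ and every finite } A\subseteq U.$$

The lower bound uses only smooth strongly convex data. It holds against extensions by arbitrary lsc functions that are stable only on a prescribed small ball.

Two earlier lines of work are close to this one. Extension of a single proximal mapping to new prox-centers is a $\mathcal C^{1,1}$ convex extension problem, which can be solved without loss in every dimension [2]. On the negative side, the work of Kislyakov [11] and of Naor and Schechtman [17] gives a linear obstruction to extending maps whose values are Lipschitz functions on the plane. As we show in Section 5, it implies that $K_n$ is unbounded for $n\ge2$. That argument does not identify the constant for a given pair $(U,A)$, and it does not apply to Euclidean parameters. Our proof of Theorem 4.4 rests on convexity instead. Its last step, differentiating a Lipschitz map to obtain a linear one, follows the linearization idea of Lindenstrauss [13].

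In Section 2 we restate the problem in terms of convex potentials. Section 3 contains the positive results: the bound $K_n\le\Lambda$ and the equality $K_1=1$. In Section 4 we prove the main theorem and apply it to Euclidean and Hilbert parameter spaces. Section 5 gives partial results for $n=2,3$.

## 2. Proximal Mappings and Their Potentials

Our notation is that of [18], except that $\mathbb B_R$ is the open ball of radius $R$ about the origin. The *potential* of a proper lsc function $f$ is

$$h_f=\Big(\frac1rf+\frac12|\cdot|^2\Big)^*=\frac12|\cdot|^2-\frac1re_rf .$$

We collect the known facts that we need; see [16], [6].

**Proposition 2.1 (Potentials).**

(a) *The function $h_f$ is lsc and convex, and $P_rf\subseteq\partial h_f$. If $P_rf$ is single-valued and continuous on $\mathcal O$, then $h_f$ is $\mathcal C^1$ on $\mathcal O$, with $\nabla h_f=P_rf$ there.*

(b) *Every proper lsc convex function $h$ is the potential of $f=rh^*-\frac r2|\cdot|^2$, and for this function $P_rf=\partial h$.*

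(c) *A mapping on $\mathbb R^n$ is the proximal mapping of a proper lsc convex function if and only if it is nonexpansive and is the gradient of a convex function $h$. In that case the function $f$ in (b) is convex.*

All our lower bounds will be obtained through the following property.

**Definition 2.2 (Admissible constants).** Let $U$ be finite. A number $K>0$ is *admissible in dimension $m$* for $(U,A)$ if the following holds. Let $R>0$, and let $h_a$, $a\in A$, be $\mathcal C^\infty$ functions on $\mathbb R^m$ with $cI\preceq\nabla^2h_a\preceq CI$ for some $0<c\le C$, and with

$$|\nabla h_a-\nabla h_b|\le\varrho(a,b)\quad\text{on }\mathbb R^m\text{ for all } a,b\in A. \tag{3}$$

Then there are convex functions $h_u:\mathbb B_R\to\mathbb R$, $u\in U\setminus A$, such that $h_u-h_v$ is $K\varrho(u,v)$-Lipschitz on $\mathbb B_R$ for all $u,v\in U$.

**Lemma 2.3 (Rescaling).** *Suppose that $K$ is not admissible in dimension $m$. Let $n\ge m$ and $\mathcal O\subseteq\mathbb R^n$. Then there are $L>0$ and $\mathcal C^\infty$ strongly convex functions $(f_a)_{a\in A}$, $L$-stable on $\mathbb R^n$, which have no extension to $U$ that is $KL$-stable on $\mathcal O$.*

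**Proof.** Take $(h_a)$ and $R$ for which Definition 2.2 fails. By adding half the squared norm of the remaining $n-m$ variables, we may assume $m=n$. Choose $\bar x$ and $\lambda>0$ with $\bar x+\lambda^{-1}\mathbb B_R\subseteq\mathcal O$, and put

$$L=\frac1{2C\lambda},\qquad \tilde h_a(x)=\frac L\lambda\,h_a\big(\lambda(x-\bar x)\big).$$

The Hessian of $\tilde h_a$ lies between $\frac{c}{2C}I$ and $\frac12I$. Hence $f_a=r\tilde h_a^*-\frac r2|\cdot|^2$ is $\mathcal C^\infty$ and strongly convex. By (3) and Proposition 2.1(b), these functions are $L$-stable on $\mathbb R^n$.

If an extension $(f_u)$ were $KL$-stable on $\mathcal O$, then by Proposition 2.1(a) the functions $h_u(x)=\frac\lambda L\,h_{f_u}(\bar x+x/\lambda)$ would satisfy the conclusion of Definition 2.2. This contradicts the choice of $(h_a)$ and $R$. □

## 3. Stable Extension by Proximal Averages

For finite $A$ the number $\Lambda(U,A)$ is finite. To see this, let $s$ be the least distance between two points of $A$ and fix $a_0\in A$. Give each $a\ne a_0$ the weight $\max\{0,1-2\varrho(u,a)/s\}$, and give $a_0$ the remaining mass. Since the probability vectors form a compact set, Tychonoff's theorem shows that the least constant is attained and that

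$$\Lambda(U,A)=\sup\{\Lambda(U',A): A\subseteq U'\subseteq U,\ U'\text{ finite}\}. \tag{4}$$

We write $\Lambda(U)$ for the supremum of $\Lambda(U,A)$ over finite sets $A$. The next theorem is the standard averaging argument, applied to potentials.

**Theorem 3.1.** *Let $(f_a)_{a\in A}$ be $L$-stable on $\mathcal O$.*

(a) *If $A$ is finite, the family has an extension to $U$ that is $\Lambda(U,A)L$-stable on $\mathcal O$. If the $f_a$ are convex, the extension can be chosen convex. In particular $K_n(U,A)\le\Lambda(U,A)$.*

(b) *If $A$ is infinite, the $f_a$ are convex and $\Lambda(U)<\infty$, the family has a convex extension to $U$ that is $\Lambda(U)L$-stable on $\mathcal O$.*

**Proof.** (a) Take weights with constant $\Lambda(U,A)$. For $u\notin A$ put $h_u=\sum_a\mu_u(a)h_{f_a}$, omitting terms of weight zero, and let $f_u=rh_u^*-\frac r2|\cdot|^2$. Then

$$P_rf_u=\sum_{a\in A}\mu_u(a)P_rf_a\quad\text{on }\mathcal O\text{, for all }u\in U.$$

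For $x\in\mathcal O$ and a unit vector $e$, the vector $g(a)=\langle e,P_rf_a(x)\rangle$ has $\|g\|\le L$. Thus (2) gives the required estimate. Convexity is preserved by Proposition 2.1(c).

(b) Apply (a) to each finite subset of $A$ containing a fixed point $a_0$. For each $u$ this gives a net of nonexpansive mappings which, at a fixed $\bar x\in\mathcal O$, stay within $\Lambda(U)L\varrho(u,a_0)$ of $P_rf_{a_0}(\bar x)$. Along a subnet they converge locally uniformly, for all $u$ at once. The limits are nonexpansive gradients of convex functions. They satisfy the required estimate and equal $P_rf_a$ for $a\in A$. Now use Proposition 2.1(c). □

On the line one can do better than averaging, by means of McShane's formula.

**Theorem 3.2.** *Every family of convex functions that is $L$-stable on $\mathbb R$, indexed by a nonempty set $A\subseteq U$, has a convex extension to $U$ that is $L$-stable on $\mathbb R$. In particular $K_1(U,A)=1$.*

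**Proof.** By Proposition 2.1(c), the proximal mappings of convex functions on $\mathbb R$ are the nondecreasing nonexpansive functions. The function

$$Q_u(x)=\inf_{a\in A}\{P_rf_a(x)+L\varrho(u,a)\}$$

is finite by (1), and so it belongs to this class. Moreover $Q_a=P_rf_a$ for $a\in A$, and $|Q_u-Q_v|\le L\varrho(u,v)$. □

**Remark.** For the values of Moreau envelopes there is no loss in any dimension. If the $f_a$ are convex and $|e_rf_a-e_rf_b|\le L\varrho(a,b)$ everywhere, then conjugation gives $f_a\le f_b+L\varrho(a,b)$. The functions $f_u=\sup_a\{f_a-L\varrho(u,a)\}$ extend the family with the same bound.

## 4. Optimality of the Proximal Average

In Lemmas 4.1–4.3, $U$ is finite and $K$ is admissible in dimension $4$ for $(U,A)$. We must extract a system of weights with constant $K$ from extensions that may depend on the data in any manner. There are three steps.

i. By giving up one variable, we obtain extensions on $\mathbb R^3$ that inherit every lower curvature bound which the data share along a line.

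ii. For even periodic data we make the extension periodic. It is then constant on each line parallel to a coordinate axis on which all the data are constant.

iii. We use such lines to force the extension to take equal values at distant points where the data agree.

A *line* is a map $\ell(s)=x_0+se$ with $|e|=1$.

**Lemma 4.1 (Convexity along lines).** *Let $\varphi_a$, $a\in A$, be $\mathcal C^\infty$ functions on $\mathbb R^3$ with bounded Hessians and with $|\nabla\varphi_a-\nabla\varphi_b|\le\varrho(a,b)$. Then there are functions $\varphi_u:\mathbb R^3\to\mathbb R$, $u\in U\setminus A$, such that:*

(a) *$\varphi_u-\varphi_v$ is $K\varrho(u,v)$-Lipschitz for all $u,v\in U$;*

(b) *if $\ell$ is a line, $k\in\mathcal C^\infty(\mathbb R)$, and $k+\varphi_a\circ\ell$ is convex for all $a\in A$, then $k+\varphi_u\circ\ell$ is convex for all $u\in U$.*

**Proof.** Call $(\ell,k)$ a *test* if it satisfies the hypothesis of (b). Fix $a_0\in A$. Additive constants do not matter, so we always normalize by $\varphi_u(0)=0$ for $u\notin A$. Then (a) gives

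$$|\varphi_u(x)|\le|\varphi_{a_0}(x)-\varphi_{a_0}(0)|+K\varrho(u,a_0)|x|. \tag{5}$$

Fix tests $(\ell_j,k_j)$, $j=1,\dots,m$, and numbers $R,\varepsilon>0$. It suffices to find functions on $\mathbb B_R$ that satisfy (a) there, and for which

$$s\mapsto k_j(s)+\varepsilon s^2+\varphi_u(\ell_j(s))\quad\text{is convex on }\ell_j^{-1}(\mathbb B_R)\text{ for all } j\text{ and }u. \tag{6}$$

Indeed, extend these functions by zero, and let the finite set of tests increase while $R\to\infty$ and $\varepsilon\to0$. By (5) the resulting net has a pointwise cluster point, and this satisfies (a) and (b).

*Step 1: One convexifying function for each test.* Fix $j$ and write $x=\ell_j(s)+z$, with $z$ orthogonal to the line. Let $q(x)=|z|^2(s^2+C)$, where $C>7s^2$ on $\operatorname{cl}\mathbb B_{R+1}$. The second derivative of $q$ in the direction $(\tau,\zeta)$ is

$$2|z|^2\tau^2+8s\tau\langle z,\zeta\rangle+2(s^2+C)|\zeta|^2\ \ge\ |z|^2\tau^2+(2C-14s^2)|\zeta|^2 .$$

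For points of $\operatorname{cl}\mathbb B_{R+1}$ and unit directions, this is positive unless the point lies on the line and the direction is parallel to it. In that remaining case, the second derivative of $k_j(s)+\varepsilon s^2+\varphi_a(x)$ is at least $2\varepsilon$. Put

$$w_j(x)=k_j(s)+\varepsilon s^2+M_j\,q(x).$$

By compactness, for $M_j$ large the Hessian of $w_j+\varphi_a$ is positive definite on $\operatorname{cl}\mathbb B_{R+1}$ for all $a\in A$. Note that $w_j(\ell_j(s))=k_j(s)+\varepsilon s^2$.

*Step 2: Modification far away.* Let $p_j$ be a compactly supported $\mathcal C^\infty$ function equal to $w_j$ near $\operatorname{cl}\mathbb B_{R+1}$. Let $\omega$ be a radial $\mathcal C^\infty$ convex function with bounded Hessian, vanishing on $\mathbb B_R$, and with $\nabla^2\omega\succeq I$ outside $\mathbb B_{R+1}$. For $M$ large there is $c>0$ such that

$$\nabla^2(M\omega+p_j+\varphi_a)\succeq cI\quad\text{on }\mathbb R^3\text{ for all } j\text{ and }a. \tag{7}$$

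*Step 3: Stacking the tests in a fourth variable.* Choose nonnegative $\mathcal C^\infty$ functions $\theta_1,\dots,\theta_m$ on $\mathbb R$, with bounded derivatives, such that $\sum_j\theta_j=1$ and $\theta_j(j)=1$. For $0<\sigma<1/m$ and $(x,y)\in\mathbb R^3\times\mathbb R$, put

$$H(x,y)=M\omega(x)+\sum_j\theta_j(y/\sigma)p_j(x)+M'y^2,\qquad h_a(x,y)=H(x,y)+\varphi_a(x).$$

By (7), $\nabla_{xx}^2h_a\succeq cI$. Apart from the term $2M'$, all entries of $\nabla^2h_a$ are bounded independently of $M'$. So for $M'$ large, depending on $\sigma$, these Hessians are bounded and uniformly positive definite. Also (3) holds, because $h_a-h_b=\varphi_a-\varphi_b$.

Admissibility gives convex functions $h_u$ on a ball containing $\mathbb B_R\times[0,1]$. Let $\psi_u=h_u-H$, so that $\psi_a(x,y)=\varphi_a(x)$ for $a\in A$. Normalize by $\psi_u(0,0)=0$ for $u\notin A$.

The functions $\psi_u(\cdot,0)$ satisfy (a) on $\mathbb B_R$. Convexity of $h_u$ on the slice $y=j\sigma$ shows that $w_j+\psi_u(\cdot,j\sigma)$ is convex on $\mathbb B_R$. Since $\psi_{a_0}$ does not depend on $y$,

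$$|\psi_u(x,j\sigma)-\psi_u(x,0)|\le K\varrho(u,a_0)\,m\sigma .$$

This bound does not involve $H$. Let $\sigma\to0$, and let $(\varphi_u)$ be a pointwise cluster point of $(\psi_u(\cdot,0))$. Then (a) holds on $\mathbb B_R$, and every $w_j+\varphi_u$ is convex there. Restricting to $\ell_j$ gives (6). □

**Lemma 4.2 (Periodic extensions).** *In Lemma 4.1, suppose that the $\varphi_a$ are even and are periodic with respect to a lattice $\Gamma\subseteq\mathbb R^3$. Then the $\varphi_u$ can be chosen $\Gamma$-periodic.*

**Proof.** Let $\mathcal S$ be the set of normalized tuples $(\varphi_u)_{u\notin A}$ satisfying (a) and (b). It is nonempty and convex, and by (5) it is compact for pointwise convergence. For $z\in\Gamma$, the maps $\varphi_u\mapsto\varphi_u(\cdot+z)-\varphi_u(z)$ are commuting continuous affine maps of $\mathcal S$ into itself. By the Markov–Kakutani theorem they have a common fixed point. It satisfies

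$$\varphi_u(x+z)=\varphi_u(x)+\varphi_u(z)\quad\text{for all } x\in\mathbb R^3,\ z\in\Gamma,$$

and in particular $\varphi_u(-z)=-\varphi_u(z)$. Hence the functions $\frac12(\varphi_u(x)+\varphi_u(-x))$ are periodic. They form an element of $\mathcal S$, because the $\varphi_a$ are even. □

We now choose the data. They are built from a closed curve that runs through all the segments joining the points of a finite subset of $\mathbb R^A$.

**Lemma 4.3.** *Let $G\subseteq\mathbb R^A$ be finite and nonempty, and let $\varepsilon>0$. There are functions $\Phi_u:G\to\mathbb R$, $u\in U$, with $\Phi_a(g)=g(a)$ for $a\in A$, such that for all $u,v\in U$ and $g,g'\in G$,*

$$(\Phi_u-\Phi_v)(g')-(\Phi_u-\Phi_v)(g)\le K\varrho(u,v)\big(\|g'-g\|+\varepsilon\big), \tag{8}$$

$$\Phi_u(g')-\Phi_u(g)\le\max(g'-g)+\varepsilon\big(\max(g'-g)-\min(g'-g)\big). \tag{9}$$

**Proof.** Choose an even periodic $\mathcal C^\infty$ curve $\gamma=(\gamma_a)_{a\in A}:\mathbb R\to\mathbb R^A$, with $\max\|\gamma'\|<1$, such that any $g,g'\in G$ can be written as

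$$g=\gamma(s),\quad g'=\gamma(t),\quad |s-t|\le\|g'-g\|+\varepsilon. \tag{10}$$

To build it, list the points of $G$, with repetitions, so that every pair occurs consecutively. Traverse each successive segment $[g,g']$ in time $\|g'-g\|+\varepsilon$, with all derivatives vanishing at its ends. Then retrace the whole path backwards and repeat. Let $T$ be the period.

Next choose an even $1$-periodic $\mathcal C^\infty$ function $\beta:\mathbb R\to[0,1]$ with

$$\beta(0)=0,\qquad\beta(1/2)=1,\qquad\beta''\ge-8(1+\varepsilon).$$

For instance, extend $4s(1-s)$ periodically from $[0,1]$, mollify with a narrow even unimodal kernel, and rescale the range affinely to $[0,1]$. Define

$$\varphi_a(\tau,s,t)=\big(1-\beta(\tau/\lambda)\big)\gamma_a(s)+\beta(\tau/\lambda)\gamma_a(t).$$

Adding the absolute values of the three partial derivatives gives

$$|\nabla\varphi_a-\nabla\varphi_b|\le\Big(\frac2\lambda\max|\beta'|\,\max\|\gamma\|+\max\|\gamma'\|\Big)\varrho(a,b),$$

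which is at most $\varrho(a,b)$ for $\lambda$ large. Lemma 4.2 provides an extension $(\varphi_u)$ with periods $\lambda,T,T$ in the three variables.

Suppose that all the $\varphi_a$ are constant on a line parallel to a coordinate axis. By Lemma 4.1(b) with $k=0$, each $\varphi_u$ is convex on that line. Being periodic, it is constant there. We use this three times.

- Since $\varphi_a(0,s,t)=\gamma_a(s)$, the value $\varphi_u(0,s,t)$ does not depend on $t$. Call it $\xi_u(s)$.
- Since $\varphi_a(\lambda/2,s,t)=\gamma_a(t)$, the value $\varphi_u(\lambda/2,s,t)$ does not depend on $s$. Call it $\eta_u(t)$.
- If $\gamma(s)=\gamma(t)$, then each $\varphi_a(\cdot,s,t)$ is constant, and so $\xi_u(s)=\eta_u(t)$.

Taking $s=t$ shows that $\xi_u=\eta_u$. It follows that $\xi_u(s)$ depends only on the point $\gamma(s)$, so we may define $\Phi_u(\gamma(s))=\xi_u(s)$. Clearly $\Phi_a(g)=g(a)$. Inequality (8) follows from (10) and Lemma 4.1(a), applied at the points $(0,s,0)$ and $(0,t,0)$.

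For (9), let $g=\gamma(s)$, $g'=\gamma(t)$, $M=\max(g'-g)$ and $m=\min(g'-g)$. On the line $\ell(\tau)=(\tau,s,t)$ take

$$k(\tau)=4(1+\varepsilon)(M-m)(\tau/\lambda)^2-m\beta(\tau/\lambda).$$

In $k+\varphi_a\circ\ell$, the coefficient of $\beta(\tau/\lambda)$ is $g'(a)-g(a)-m$, which lies in $[0,M-m]$. The bound on $\beta''$ therefore makes this function convex for each $a$. Hence $k+\varphi_u\circ\ell$ is convex. Comparing its value at $\lambda/2$ with the mean of its values at $0$ and $\lambda$ gives

$$(1+\varepsilon)(M-m)-m+\Phi_u(g')\le2(1+\varepsilon)(M-m)+\Phi_u(g),$$

which is (9). □

We can now prove the main result.

**Theorem 4.4.** *Let $n\ge4$, let $U$ be any metric space, and let $A\subseteq U$ be finite with at least two points. Then*

$$K_n(U,A)=\Lambda(U,A).$$

*Moreover, let $0<K<\Lambda(U,A)$ and let $\mathcal O\subseteq\mathbb R^n$ be nonempty, open and convex. Then there are $L>0$ and $\mathcal C^\infty$ strongly convex functions $(f_a)_{a\in A}$, $L$-stable on $\mathbb R^n$, such that no extension to $U$ by proper lsc functions is $KL$-stable on $\mathcal O$.*

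**Proof.** By Theorem 3.1 it suffices to prove the second statement, and by (4) we may assume that $U$ is finite. In view of Lemma 2.3, we need only show that a constant $K$ which is admissible in dimension $4$ satisfies $K\ge\Lambda(U,A)$.

Apply Lemma 4.3 to finite sets $G$ containing $0$, and subtract constants so that $\Phi_u(0)=0$. By (9), the values $\Phi_u(g)$ are bounded independently of $G$ and of $\varepsilon\le1$. Let $G$ increase to $\mathbb R^A$, let $\varepsilon\to0$, and take a pointwise cluster point. We obtain functions $\Phi_u:\mathbb R^A\to\mathbb R$, with $\Phi_a(g)=g(a)$, which satisfy (8) and (9) with $\varepsilon=0$.

By (9) these finitely many functions are Lipschitz. Rademacher's theorem gives a point $\bar g$ at which all of them are differentiable. Put $\mu_u=\nabla\Phi_u(\bar g)$. Then $\mu_a=\delta_a$ for $a\in A$.

Differentiating (9) gives $\langle\mu_u,g\rangle\le\max g$ for all $g\in\mathbb R^A$. Taking $g=-\delta_a$ and $g=\pm(1,\dots,1)$ shows that $\mu_u$ is a probability vector. Differentiating (8) gives (2). Thus $\Lambda(U,A)\le K$. □

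We turn to Euclidean parameters, the setting of [9]. The orders of growth in the next corollary are known for Banach space valued maps. The upper one is due to Lee and Naor [12], and the lower one to Mendel and Naor [14]; see also [10]. We include short proofs of the versions that we need.

**Corollary 4.5.** *Let $n\ge4$, and give $\mathbb R^d$ the Euclidean metric. Consider families of convex functions, stable on $\mathbb R^n$ and indexed by arbitrary nonempty subsets of $\mathbb R^d$. The least factor with which all of them extend to $\mathbb R^d$ is $\Lambda(\mathbb R^d)$, and*

$$\tfrac16\,d^{1/4}\le\Lambda(\mathbb R^d)\le5\sqrt d .$$

**Proof.** The first assertion follows from Theorems 3.1 and 4.4. Let $Z$ be a standard Gaussian vector in $\mathbb R^d$.

For the upper bound, let $A$ be finite and let $\nu$ be a Borel nearest point map onto $A$. Put $\sigma(u)=\operatorname{dist}(u,A)/\sqrt d$, and let $\mu_u$ be the law of $\nu(u+\sigma(u)Z)$. Let $\|g\|\le1$ and $F(u)=\langle\mu_u,g\rangle$. Since $|\nu(w)-\nu(u)|\le2|w-\nu(u)|$, the random variable

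$$Y=g\big(\nu(u+\sigma(u)Z)\big)-g(\nu(u))$$

satisfies $\mathbb EY^2\le8d\,\sigma(u)^2$. In particular $F$ is continuous at the points of $A$. Off $A$ it is locally Lipschitz. Differentiating the Gaussian density in a unit direction $e$ gives, almost everywhere,

$$\partial_eF=\sigma^{-1}\,\mathbb E\Big[Y\big(\langle Z,e\rangle+(|Z|^2-d)\,\partial_e\sigma\big)\Big].$$

The factor multiplying $Y$ has second moment $1+2d(\partial_e\sigma)^2\le3$. Hence $|\partial_eF|\le\sqrt{24d}$, and (2) holds with $K=5\sqrt d$.

For the lower bound, let $R=d^{1/4}$ and $U_d=\operatorname{cl}\mathbb B_R\subseteq\mathbb R^d$. Let $A_d$ be a maximal subset of $U_d$ whose points are at mutual distance at least $1$. We claim that

$$\Lambda(U_d,A_d)\ge R/6. \tag{11}$$

Take weights with constant $K$, necessarily at least $1$. We may assume $K\le R/4$. The map $B(u)=\sum_a\mu_u(a)a$ is $K$-Lipschitz and fixes $A_d$, so $|B(u)-u|\le K+1\le R/2$. By the divergence theorem, the mean of $\operatorname{div}B$ over $U_d$ is at least $d/2$.

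On the other hand, every $g$ with values $\pm\frac12$ has $\|g\|\le1$. Hence, for almost every $u$, we have $\sum_a|\langle\nabla_u\mu_u(a),Z\rangle|\le2K|Z|$. Taking expectations gives $\sum_a|\nabla_u\mu_u(a)|\le K\sqrt{2\pi d}$, and therefore $\operatorname{div}B\le RK\sqrt{2\pi d}$. Thus $K\ge R/(2\sqrt{2\pi})$, which proves (11). □

With infinitely many parameters, even local stability can be lost.

**Corollary 4.6.** *Let $n\ge4$. There are a compact set $A\subseteq\ell^2$ containing $0$, and a family $(f_a)_{a\in A}$ of convex functions on $\mathbb R^n$ that is $1$-stable on $\mathbb B_1$, with the following property. If $V$ is a neighborhood of $0$ in $\ell^2$ and $K,\varepsilon>0$, then $(f_a)_{a\in A\cap V}$ has no extension to $V$ by proper lsc functions that is $K$-stable on $\mathbb B_\varepsilon$.*

**Proof.** Regard $U_d$ as a subset of $\ell^2$. By (11) and Theorem 4.4 there is an $L_d$-stable convex family on $A_d$, with potentials $h_a^d$, which has no extension to $U_d$ that is $\frac17d^{1/4}L_d$-stable on $\mathbb B_{1/d}$. Choose $c_d\in(0,1]$ so small that

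$$c_dL_dd^{1/4}\le2^{-d-3}\qquad\text{and}\qquad c_d|\nabla h_a^d|\le2^{-d-3}\ \text{ on }\mathbb B_1\text{ for all }a\in A_d.$$

Fix a unit vector $e\in\ell^2$. Put $J_d(u)=2^{-d}e+c_dL_du$ and $A=\{0\}\cup\bigcup_dJ_d(A_d)$. Assign to $J_d(a)$ the convex function with potential $c_dh_a^d$, and assign to $0$ the indicator function of the origin.

Inequality (1), with $L=1$, holds within each set $J_d(A_d)$. A point of $J_d(A_d)$ is at distance at least $2^{-d-2}$ from $0$ and from all the later sets. The corresponding proximal mappings differ by at most $2^{-d-2}$ on $\mathbb B_1$. So the family is $1$-stable on $\mathbb B_1$.

Suppose that an extension exists. For large $d$ we have $J_d(U_d)\subseteq V$, $1/d\le\varepsilon$ and $K\le d^{1/4}/7$. Restrict the extension to $J_d(U_d)$, divide its potentials by $c_d$, and apply Proposition 2.1(b). This extends the $d$-th family to $U_d$ and is $KL_d$-stable on $\mathbb B_{1/d}$, a contradiction. □

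## 5. Dimensions Two and Three

Our proof used three variables in Lemma 4.3 and one more in Lemma 4.1. We do not know whether $K_n=\Lambda$ for $n=2$ or $n=3$. The two results below show that these dimensions already differ from the line.

Both use only the following consequence of admissibility in dimension $2$. Let $\varphi_a$ be $\mathcal C^\infty$ functions on $\mathbb R^2$ with bounded Hessians and with $|\nabla\varphi_a-\nabla\varphi_b|\le\varrho(a,b)$. Then on each ball they have an extension for which $\varphi_u-\varphi_v$ is $K\varrho(u,v)$-Lipschitz. To see this, add $M|\cdot|^2$ with $M$ large, extend, and subtract it again.

**Proposition 5.1.** *Let $A$ consist of the $N\ge2$ vertices of a regular Euclidean simplex, and let $U=A\cup\{o\}$, where $o$ is the center. Then for every $n\ge2$,*

$$K_n(U,A)=\Lambda(U,A)=\sqrt{2(N-1)/N}.$$

*In particular, extension without loss is possible for all Euclidean parameter sets only when $n=1$.*

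**Proof.** Take edges of length $1$, so that $\alpha=\varrho(o,a)=\sqrt{(N-1)/(2N)}$. Equal weights at $o$ give $\Lambda(U,A)\le(N-1)/(N\alpha)$, which is the stated value. By Theorem 3.1 and Lemma 2.3, it remains to show that $K\alpha\ge(N-1)/N$ whenever $K$ is admissible in dimension $2$.

Let $0<\varepsilon<1$. Choose $1$-periodic $\mathcal C^\infty$ functions $\theta_a:\mathbb R\to[0,1]$ with disjoint supports, each with mean $m=(1-\varepsilon)/N$. Let $\gamma_a$ be a periodic primitive of $\theta_a-m$, and put

$$\varphi_a(x,y)=(1-\varepsilon)\cos(x/\lambda)\,\gamma_a(y).$$

For $\lambda$ large, $|\nabla\varphi_a-\nabla\varphi_b|\le1$. Take an extension $\varphi_o$ on a large ball, and let $D(y)=\varphi_o(0,y)-\varphi_o(\pi\lambda,y)$. Each $\varphi_o-\varphi_a$ is $K\alpha$-Lipschitz. Hence $D$ is bounded independently of the ball, and

$$D'(y)\ge2(1-\varepsilon)\max_a\gamma_a'(y)-2K\alpha\quad\text{almost everywhere.}$$

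The mean of $\max_a\gamma_a'$ is $(N-1)m$. Integrating over more and more periods gives $K\alpha\ge(1-\varepsilon)^2(N-1)/N$. Let $\varepsilon\to0$. □

Our last statement is a consequence of two published theorems.

- (Lindenstrauss [13]; see [4, Ch. 7].) If a Banach space admits a $K$-Lipschitz retraction onto a finite-dimensional subspace, then it admits a linear projection of norm at most $K$ onto that subspace.
- (Naor and Schechtman [17].) Give the probability measures on the planar grid $\{0,\dots,N\}^2$ the transportation metric. Every embedding of this space into $L_1$ has distortion at least $c\sqrt{\log N}$, where $c>0$ is an absolute constant.

**Proposition 5.2.** *For each $n\ge2$, the numbers $K_n(U,A)$ are unbounded as $(U,A)$ ranges over finite metric spaces and their subsets.*

**Proof.** Otherwise, by Lemma 2.3, some $K$ is admissible in dimension $2$ for all finite pairs. Let $E$ be the space of functions on $\{0,\dots,N\}^2$ vanishing at the origin, with the Lipschitz norm. Difference quotients embed $E$ linearly and isometrically in some $\ell_\infty^m$.

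Extend each $\psi\in E$ to $\mathbb Z^2$ by composing it with the projection onto $[0,N]^2$. Put $S\psi=\sum_{z\in\mathbb Z^2}\psi(z)\theta(\cdot-z)$, where $\theta$ is $\mathcal C^\infty$, is supported in $(-1,1)^2$, and has integer translates summing to $1$. The operator $S$ is linear. The function $S\psi$ agrees with $\psi$ on the grid, has a bounded Hessian, and satisfies $|\nabla S\psi|\le C\|\psi\|_E$ with $C$ an absolute constant.

Let $U\subseteq\ell_\infty^m$ be finite, with $A=U\cap E$ containing $0$ and at least one other point. Extend the functions $\varphi_\psi=C^{-1}S\psi$, $\psi\in A$, on a ball containing the grid. Restricting $C(\varphi_u-\varphi_u(0))$ to the grid gives a $CK$-Lipschitz map from $U$ to $E$ that fixes $A$. A pointwise cluster point of these maps, as $U$ increases, is a $CK$-Lipschitz retraction of $\ell_\infty^m$ onto $E$.

By Lindenstrauss's theorem there is a linear projection onto $E$ of norm at most $CK$. Its adjoint embeds $E^*$ in $\ell_1^m$ with distortion at most $CK$. By Kantorovich duality, $E^*$ contains the probability measures on the grid isometrically. Hence $CK\ge c\sqrt{\log N}$ for all $N$, which is impossible.  □

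## References

[1] L. Ambrosio, D. Puglisi: Linear extension operators between spaces of Lipschitz maps and optimal transport, J. Reine Angew. Math. 764 (2020) 1–21.

[2] D. Azagra, E. Le Gruyer, C. Mudarra: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, J. Funct. Anal. 274 (2018) 3003–3032.

[3] H. H. Bauschke, R. Goebel, Y. Lucet, X. Wang: The proximal average: basic theory, SIAM J. Optim. 19 (2008) 766–785.

[4] Y. Benyamini, J. Lindenstrauss: Geometric Nonlinear Functional Analysis, Vol. 1, Amer. Math. Soc., Providence (2000).

[5] J. Chen, X. Wang, C. Planiden: A proximal average for prox-bounded functions, SIAM J. Optim. 30 (2020) 1366–1390.

[6] R. Gribonval, M. Nikolova: A characterization of proximity operators, J. Math. Imaging Vision 62 (2020) 773–789.

[7] W. L. Hare: A proximal average for nonconvex functions: a proximal stability perspective, SIAM J. Optim. 20 (2009) 650–666.

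[8] W. L. Hare, C. Planiden: Parametrically prox-regular functions, J. Convex Analysis 21 (2014) 901–923.

[9] W. L. Hare, R. A. Poliquin: Prox-regularity and stability of the proximal mapping, J. Convex Analysis 14 (2007) 589–606.

[10] W. B. Johnson, J. Lindenstrauss, G. Schechtman: Extensions of Lipschitz maps into Banach spaces, Israel J. Math. 54 (1986) 129–138.

[11] S. V. Kislyakov: Sobolev imbedding operators and the nonisomorphism of certain Banach spaces, Funct. Anal. Appl. 9 (1975) 290–294.

[12] J. R. Lee, A. Naor: Extending Lipschitz functions via random metric partitions, Invent. Math. 160 (2005) 59–95.

[13] J. Lindenstrauss: On nonlinear projections in Banach spaces, Michigan Math. J. 11 (1964) 263–287.

[14] M. Mendel, A. Naor: Spectral calculus and Lipschitz extension for barycentric metric spaces, Anal. Geom. Metr. Spaces 1 (2013) 163–199.

[15] B. S. Mordukhovich, T. T. A. Nghia, D. T. Pham: Full stability of general parametric variational systems, Set-Valued Var. Anal. 26 (2018) 911–946.

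[16] J.-J. Moreau: Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. Fr. 93 (1965) 273–299.

[17] A. Naor, G. Schechtman: Planar earthmover is not in $L_1$, SIAM J. Comput. 37 (2007) 804–826.

[18] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).
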